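# A Sharp Concavity Inequality for the Connectivity of Matroidal Random Communication Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider agents whose communication graph is drawn independently in each time slot from a finite family containing the empty graph. Known guarantees for the multi-agent subgradient method improve with the probability $P_m$ that $m$ consecutive graphs have a connected union. We determine when, and how strongly, $P_m$ is concave in the distribution of the graph.

Suppose that the connecting subfamilies are the spanning sets of a matroid of rank $r$, as they are for single-link gossip on any connected network. For $m\ge r$, define $\theta$ by $P_m=\Pr(\mathrm{Bin}(m,\theta)\ge r)$. We prove that $\theta$ is a concave function of the distribution. This analogue of Ehrhard's Gaussian inequality is optimal over the class. For every non-matroidal family, $P_m$ is not even quasi-concave when $m$ is large.

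In the Poisson limit we obtain a concavity inequality for all-terminal network reliability, as a function of the failure exponents of the links. For single-link gossip and for independent links, we also give a randomized approximation scheme for the best continuous design over a polytope with a strictly positive point. It controls the relative error of both the success and the failure probability.

## I. INTRODUCTION

In the distributed subgradient method of Nedić and Ozdaglar [2], agents alternate between averaging with their neighbors and taking local subgradient steps. Matei and Baras [1] bounded its performance under an i.i.d. communication topology, with the aim of tuning the distribution of that topology. Their bounds are expensive to evaluate, so they proposed to maximize instead the probability $P_m$ that the graphs in a window of length $m$ have a connected union. They solved this problem in a two-graph example, and when every graph is indispensable and $m$ is the number of graphs. In general, $P_m$ is a polynomial with exponentially many terms, and it is not concave.

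For gossip, the two ends of the range of $m$ are understood. With $N$ agents and $m=N-1$, $P_m$ is a multiple of Kirchhoff's determinant, whose $(N-1)$th root is concave. As $m\to\infty$, the failure exponent is determined by the minimum cut, which Bajović, Xavier, Moura and Sinopoli [4] showed to govern convergence in probability. Boyd, Ghosh, Prabhakar and Shah [3] optimize a different criterion, the spectral gap of the mean weight matrix. The corresponding question for independent links is reliability allocation. It is classical for series systems, that is, for trees [5]. Barrera et al. [6] treat a discrete version on series-parallel graphs by convex envelopes.

The closest general results concern log-concave polynomials. Anari, Oveis Gharan and Vinzant [7] proved that the basis polynomial of a matroid is log-concave, which is the case $m=r$ of our inequality. The theory of Brändén and Huh [8] readily gives log-concavity of $P_m$ for every $m$, and we use this as an input. Dughmi, Roughgarden and Yan [9] proved that the *expected* rank is concave under Poisson sampling. These statements say little about a reliable network, for which $\log P_m$ and the expected rank are exponentially close to constants.

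Our main result is the optimal concavity statement for matroidal families of each rank and each window length (Theorem 4.1). It passes continuously from the determinant regime to the minimum-cut regime. We also prove a converse (Theorem 4.2) and derive a design algorithm (Theorem 4.3). We know of no earlier guarantee of the latter kind for general networks.

The form of the inequality follows Ehrhard [10]. Proving such an inequality by a maximum principle is an idea of Borell [11], and reduction to a scalar inequality is in the spirit of Bobkov [12]. Induction over contractions is the "trickle-down" method [13], a differential form of which appears in [14]. The new ingredient is Lemma 3.1, which shows that binomial tails close this induction without loss.

*Notations:* For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. The $e$th coordinate vector is $\mathbf 1_e$. We write
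$$B_{m,r}(\theta)=\Pr(\mathrm{Bin}(m,\theta)\ge r),\qquad \Gamma_r(\mu)=\Pr(\mathrm{Poisson}(\mu)\ge r).$$
A function is quasi-concave if its superlevel sets are convex.

*Paper structure:* Section II gives the model and the design problem. Section III contains the preliminary results. Section IV states, proves and discusses the main results.

## II. PROBLEM FORMULATION

### A. Communication model

Let $G_1,\dots,G_M$ be undirected graphs on $N\ge2$ agents, and let $G_0$ be the graph with no edges. In each slot, independently, $G_e$ is drawn with probability $p_e$. The distribution is described by a point of
$$\Delta=\Big\{p\in\mathbb R^M_{\ge0}:\ \sum_{e=1}^M p_e\le1\Big\},$$
with $p_0=1-\sum_e p_e$. The interior of $\Delta$ is denoted by $\Delta^\circ$. The graph $G_0$ accounts for idle slots and lost packets. Models without it form a face of $\Delta$.

Call $I\subseteq\{1,\dots,M\}$ *connecting* if $\bigcup_{e\in I}G_e$ is connected. Let $P_m(p)$ be the probability that the nonzero indices drawn in $m$ slots form a connecting set.

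**Assumption 2.1** (in force throughout). The set $\{1,\dots,M\}$ is connecting.

**Definition 2.1.** The family is *matroidal of rank $r$* if its connecting sets are the spanning sets of a matroid of rank $r$.

The main example is *single-link gossip*, in which the $G_e$ are the individual edges of a connected graph and $r=N-1$. The case solved in [1] is matroidal with $r=M$.

Every matroid of positive rank occurs. Take a hub and one leaf for each maximal non-spanning set $T$, and let $G_e$ join the hub to the leaves $T$ with $e\notin T$. Then $I$ is connecting exactly when it lies in no such $T$, that is, when it spans.

We also consider *independent availability*. For $x\in\mathbb R^M_{\ge0}$, each $G_e$ is present independently with probability $1-\exp(-x_e)$, and $R(x)$ is the probability that the union is connected. For single links, $R$ is the all-terminal reliability. The failure exponent $x_e$ is proportional to the number of independent transmission attempts on link $e$. By the Poisson limit theorem,
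$$R(x)=\lim_{m\to\infty}P_m(x/m).\tag{1}$$

### B. Optimization model

Associate with each $G_e$ a symmetric stochastic matrix with positive diagonal whose off-diagonal support is $G_e$. The performance bounds of [1] are increasing in the first two moments $\eta_m,\rho_m$ of the norm of an $m$-fold random product, restricted to zero-sum vectors. As noted there,
$$\eta_m\le1-(1-\lambda_m)P_m(p),\qquad \rho_m\le1-(1-\lambda_m^2)P_m(p),\tag{2}$$
where $\lambda_m<1$ is the largest such norm over connecting sequences and does not depend on $p$. For fixed $m$, both bounds in (2) are optimized by solving
$$\max_{p\in\mathcal P}P_m(p),\tag{3}$$
where $\mathcal P\subseteq\Delta$ is a compact convex set of admissible distributions.

For a matroidal family of rank $r$ and $m\ge r$, define the *equivalent rate*
$$\theta_m(p)=B_{m,r}^{-1}(P_m(p)).$$
A channel that succeeds with probability $\theta_m(p)$ in each slot delivers at least $r$ successes in $m$ slots with probability $P_m(p)$. Problem (3) is equivalent to maximizing $\theta_m$.

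## III. PRELIMINARY RESULTS

Fix a matroid of rank $r\ge2$ and an integer $m\ge r$. Put $u=P_m$, $v=P_{m-1}$ and $H=\nabla^2u$.

Let $u_e$ be the probability that $e$, together with $m-1$ draws, spans. If $e$ is not a loop, then $u_e$ is the function $P_{m-1}$ of the contraction by $e$. This is a matroid of rank $r-1$, in which we keep $e$ as a loop. On $\Delta^\circ$, both $u$ and, for a non-loop $e$, $u_e$ take values in $(0,1)$.

**Proposition 3.1.** Let $d_e=\mathbf 1_e-p$ and $D_e=d_e\cdot\nabla$. Then
$$\partial_eu=m(u_e-v),\qquad v=u-\frac{p\cdot\nabla u}{m},\qquad u_e=u+\frac{D_eu}{m},\tag{4}$$
$$m\nabla u_e=(m-1)\nabla u+Hd_e,\qquad m\nabla^2u_e=(m-2)H+D_eH.\tag{5}$$
If $e$ is not a loop, then $u_e>v$ on $\Delta^\circ$.

*Proof:* The spanning probability is symmetric and multilinear in the laws of the $m$ draws. Increasing $p_e$ moves mass from $0$ to $e$, which gives the first identity. Conditioning on one draw gives $u=v+\sum_ep_e(u_e-v)$, and the rest of (4) follows. Differentiating the last identity of (4) once and twice gives (5).

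Finally, take a basis containing $e$. With positive probability, the $m-1$ draws consist of its other elements and zeros. These span only after $e$ is added. ∎

**Proposition 3.2** (a consequence of [8]). On $\Delta^\circ$ we have $H\preceq\nabla u\nabla u^T/u$.

*Proof:* By [8, Theorems 3.10 and 2.30], if $J\subset\mathbb N^{M+1}$ is M-convex, then $\sum_{\alpha\in J}w^\alpha/\alpha!$ is log-concave on the positive orthant. Here M-convex means that $J$ is the set of integer bases of a polymatroid.

Let $J$ be the set of count vectors $(\alpha_0,\dots,\alpha_M)$ with total $m$ whose support spans. It is the Minkowski sum of the set of indicator vectors of bases and the set $\{\alpha\in\mathbb N^{M+1}:|\alpha|=m-r\}$. Both are M-convex, and hence so is their sum [15, Ch. 4]. Since $u=m!\sum_{\alpha\in J}(p_0,p)^\alpha/\alpha!$ and $p_0$ is affine in $p$, the function $u$ is log-concave. ∎

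**Remark 3.1** (binomial tails). Put $n=r-1$, $\ell=m-r$, and
$$B=B_{m,r},\qquad B_-=B_{m-1,r-1},\qquad f=B',\qquad g=B_-'.$$
Then $f=m\binom{m-1}{n}\theta^n(1-\theta)^\ell$, and conditioning on one trial gives
$$B_-=B+\frac{(1-\theta)f}{m},\qquad B_{m-1,r}=B-\frac{\theta f}{m},\qquad g=\frac{nf}{m\theta}.\tag{6}$$
Here $B_{m-1,r}=0$ if $m=r$. We also have
$$\sigma:=\frac{f'}{f}=\frac n\theta-\frac{\ell}{1-\theta},\qquad h:=\frac{g'}{g}=\sigma-\frac1\theta,\qquad h'\le0.$$

Define functions $\varphi,\varphi_-$ on $(0,1)$ by
$$\varphi(B(\theta))=\frac{f'(\theta)}{f(\theta)^2},\qquad \varphi_-(B_-(\theta))=\frac{g'(\theta)}{g(\theta)^2}.$$
Since $(h/g)'=(h'-h^2)/g$, the function $\varphi_-$ is nonincreasing. Since $n\ge1$, we have $\varphi(s)\to+\infty$ as $s\downarrow0$. The chain rule gives
$$f(\theta_m)\,\nabla^2\theta_m=H-\varphi(u)\nabla u\nabla u^T.\tag{7}$$

The next lemma is the heart of the argument.

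**Lemma 3.1.** Let $\theta\in(0,1)$, $s=B(\theta)$ and $B_{m-1,r}(\theta)<y<1$. Put $a=m(y-s)$. Then
$$\frac{\varphi_-(y)}{m}\big(m-1+a\varphi(s)\big)^2\le(m-2)\varphi(s)+a\big(\varphi'(s)+2\varphi(s)^2\big).\tag{8}$$

*Proof:* Fix $y$, and let $\theta$ vary over the interval
$$\mathcal J=\{\theta\in(0,1):B_{m-1,r}(\theta)<y\}.$$
This interval contains $\nu=B_-^{-1}(y)$. Define the following functions of $\theta$:
$$k=\frac n\theta,\qquad z=\frac{y-B_-(\theta)}{g(\theta)},\qquad Y=1+\sigma z,\qquad S=\sigma'z-\frac1\theta.$$
By (6), $f/m=g/k$, and $\theta\in\mathcal J$ exactly when $1+kz>0$.

*Step 1: $Y>0$ on $\mathcal J$.* If $z\le0$, then $Y=(1+kz)-\ell z/(1-\theta)>0$. If $z>0$ and $\sigma\ge0$, the claim is clear. If $z>0$ and $\sigma<0$, then $h<\sigma<0$, and log-concavity of $g$ gives
$$z\le\int_0^\infty \exp(ht)\,dt=\frac1{|h|}<\frac1{|\sigma|},$$
where $h$ is evaluated at $\theta$.

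*Step 2: reformulation.* We have
$$\varphi(s)=\frac{\sigma}{f},\qquad \varphi'(s)+2\varphi(s)^2=\frac{f''}{f^3}=\frac{\sigma^2+\sigma'}{f^2},\qquad \frac af=kz+1-\theta.$$
Also, $m-1+(1-\theta)\sigma=k$ and $(1-\theta)\sigma'-\sigma=-k/\theta$. Hence $m-1+a\varphi(s)=kY$.

After multiplication by $f$, the left side of (8) becomes $kgY^2\varphi_-(y)$. The right side becomes
$$(m-2)\sigma+(kz+1-\theta)(\sigma^2+\sigma')=k(\sigma Y+S).$$
Thus (8) is equivalent to
$$\varphi_-(y)\le F(\theta):=\frac{\sigma Y+S}{gY^2}.$$
At $\theta=\nu$ we have $z=0$, so $F(\nu)=h(\nu)/g(\nu)=\varphi_-(y)$. It remains to show that $\nu$ minimizes $F$ on $\mathcal J$.

*Step 3: the derivative of $F$.* Put $X=gY=g+\sigma(y-B_-)$. Then
$$X'=gS,\qquad X''=g\Big(\sigma''z-\sigma'+\frac2{\theta^2}-\frac\sigma\theta\Big),\qquad F=\frac\sigma X+\frac{X'}{X^2}.$$
Consequently,
$$\begin{aligned}
gY^3F'&=\sigma'Y^2-\sigma SY+\frac{YX''}{g}-2S^2\\
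&=Y\Big(\sigma''z+\frac2{\theta^2}\Big)-2S^2\\
&=z\Big(\sigma''+\frac{4\sigma'}{\theta}+\frac{2\sigma}{\theta^2}\Big)+z^2\big(\sigma\sigma''-2\sigma'^2\big).
\end{aligned}$$
Substituting $\sigma=n/\theta-\ell/(1-\theta)$ gives
$$\sigma''+\frac{4\sigma'}{\theta}+\frac{2\sigma}{\theta^2}=-\frac{2\ell}{\theta^2(1-\theta)^3},\qquad \sigma\sigma''-2\sigma'^2=-\frac{2n\ell}{\theta^3(1-\theta)^3}.$$
The derivative therefore factors:
$$gY^3F'=-\frac{2\ell\,z\,(1+kz)}{\theta^2(1-\theta)^3}.$$
On $\mathcal J$, both $Y$ and $1+kz$ are positive, and $z$ has the sign of $\nu-\theta$. So $F$ is nonincreasing to the left of $\nu$ and nondecreasing to the right. ∎

We now convert (8) into a maximum principle. For $\delta\ge0$, define
$$Q_\delta=H-\varphi(u-\delta)\nabla u\nabla u^T$$
at the points of $\Delta^\circ$ where $u>\delta$.

**Lemma 3.2.** Suppose that the matroid has no loops and that, for every $e$,
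$$\nabla^2u_e\preceq\varphi_-(u_e)\nabla u_e\nabla u_e^T\quad\text{on }\Delta^\circ.\tag{9}$$
Let $\pi\in\mathbb R^M$ be a probability vector with positive entries, and let $0<t_1<t_2<1$. Suppose that at every point $t\pi$ with $t\in[t_1,t_2]$,
$$u>\delta\quad\text{and}\quad u_e-\delta>B_{m-1,r}\big(B^{-1}(u-\delta)\big)\ \text{ for all }e.\tag{10}$$
If $Q_\delta(t_1\pi)\preceq0$, then $Q_\delta(t_2\pi)\preceq0$.

*Proof:* Write $Q=Q_\delta$ and $w=\nabla u$, and evaluate $\varphi,\varphi'$ at $u-\delta$. For fixed $e$, put
$$d=d_e,\qquad a=d\cdot w=m(u_e-u),\qquad b=m-1+a\varphi,\qquad \psi=\varphi_-(u_e-\delta).$$
Then $Hd=Qd+a\varphi w$, so $m\nabla u_e=bw+Qd$ by (5). Since $\psi\ge\varphi_-(u_e)$, (5) and (9) give
$$D_eH\preceq\frac\psi m(bw+Qd)(bw+Qd)^T-(m-2)(Q+\varphi ww^T).$$
Direct differentiation gives
$$D_e(\varphi ww^T)=a(\varphi'+2\varphi^2)ww^T+\varphi\,(Qdw^T+wd^TQ).$$
Subtracting, we obtain
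$$D_eQ\preceq\Big[\frac{\psi b^2}{m}-(m-2)\varphi-a(\varphi'+2\varphi^2)\Big]ww^T+QK_e+K_e^TQ,$$
where
$$K_e=\Big(\frac{\psi b}{m}-\varphi\Big)dw^T+\frac{\psi}{2m}dd^TQ-\frac{m-2}{2}I.$$
The bracket is nonpositive by (10) and Lemma 3.1, applied with $s=u-\delta$ and $y=u_e-\delta$.

At $p=t\pi$ we have $\sum_e\pi_ed_e=(1-t)\pi$. Along the ray, therefore,
$$\frac{dQ}{dt}\preceq QK+K^TQ,\qquad K(t)=\frac1{1-t}\sum_e\pi_eK_e,$$
and $K$ is continuous on $[t_1,t_2]$. Solve the linear equation $\dot\xi=-K\xi$ with an arbitrary terminal value $\xi(t_2)$. Then $\xi^TQ\xi$ is nonincreasing in $t$. It is nonpositive at $t_1$, and hence at $t_2$. ∎

The last preliminary result is needed only for the algorithm. It adapts two known estimators to a fixed number of draws.

**Lemma 3.3.** Consider single-link gossip on a connected multigraph, with $p_e\ge\beta>0$ for every edge. Both $P_m(p)$ and $1-P_m(p)$ can be estimated within relative error $\varepsilon$, with probability at least $1-\gamma$, in time polynomial in the input size, $m$, $1/\beta$, $1/\varepsilon$ and $\log(1/\gamma)$.

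*Proof:* The cases $N=2$ and $m<N-1$ are explicit, so we exclude them.

*Success probability.* Round each $p_e$ down to a multiple of $1/W$, where $W$ is a large integer. The function $P_m$ is nondecreasing in each coordinate, and $P_m(tp)\ge t^mP_m(p)$ for $t\in[0,1]$. Rounding therefore causes a relative error of at most $m/(W\beta)$.

A draw is now uniform on $W$ elements, namely $Wp_e$ parallel copies of each edge $e$ and some loops. Let $\omega$ be the fraction of $m$-element subsets that span. Then
$$(1-m^2/W)\,\omega\le P_m\le\omega.$$
The lower bound comes from conditioning on distinct draws. The upper bound comes from completing the drawn set to a uniform $m$-element set.

The spanning $m$-element sets are the bases of a matroid, in which $I$ is independent exactly when $|I|-\operatorname{rank}(I)\le m-(N-1)$. By [16], the number of bases of a matroid given by an independence oracle has a fully polynomial randomized approximation scheme. A polynomially large $W$ suffices.

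*Failure probability.* We follow Karger [17]. Let $c$ be the minimum cut weight under $p$, and put $q=(1-c)^m\le1-P_m$. If $q\ge N^{-4}$, direct simulation suffices.

Otherwise we use [18]: for each integer $j\ge2$, at most $N^j$ cuts have weight at most $jc/2$, and they can be listed in randomized time polynomial in $N^j$. A cut of weight at least $jc/2$ is missed by all draws with probability at most $q^{j/2}$. So the cuts heavier than $j_0c/2$ contribute at most
$$\sum_{j\ge j_0}N^{j+1}q^{j/2}\le2qN^{5-j_0}.$$
This is at most $\varepsilon q/2$ for some $j_0$ with $N^{j_0}=O(N^6/\varepsilon)$.

For each remaining cut, the probability of missing it is explicit, and we can sample the draws conditionally on missing it. The union estimator of [19] then approximates the probability that at least one of these polynomially many events occurs. ∎

## IV. MAIN RESULTS – CONCAVITY AND OPTIMAL DESIGN

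**Theorem 4.1.** For every matroidal family of rank $r$ and every $m\ge r$, the equivalent rate $\theta_m$ is concave on $\Delta$. That is, for $p,q\in\Delta$ and $\lambda\in[0,1]$,
$$B_{m,r}^{-1}\big(P_m(\lambda p+(1-\lambda)q)\big)\ \ge\ \lambda B_{m,r}^{-1}(P_m(p))+(1-\lambda)B_{m,r}^{-1}(P_m(q)).$$

*Proof:* We use induction on $r$, over all matroids and all $m\ge r$. For $r=1$, $\theta_m(p)$ is the total probability of the non-loops, which is linear.

Let $r\ge2$. Since $u$ does not depend on the coordinates of loops, we may delete the loops. The induction hypothesis for the contractions gives (9). By (7) and continuity, it suffices to show that $Q_0(t\pi)\preceq0$ for every positive probability vector $\pi$ and every $t\in(0,1)$. Fix $\pi$.

*Step 1: small $t$.* As $t\downarrow0$, we have $u(t\pi)=O(t^r)$, while $u_e(t\pi)$ is at least a positive multiple of $t^{r-1}$. Choose $t_0\in(0,1)$ such that $u_e>u$ at $t\pi$ for all $e$ and all $t\in(0,t_0]$.

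Fix $t_2\in(0,t_0]$ and $0<\delta<u(t_2\pi)$. By Proposition 3.1, $u(t\pi)$ is strictly increasing, so it equals $\delta$ at a unique $t_\delta\in(0,t_2)$. Condition (10) holds on $(t_\delta,t_2]$, because $u_e>u$ and $B_{m-1,r}<B$.

As $t\downarrow t_\delta$, $\varphi(u-\delta)$ tends to $+\infty$, while $1/u\le1/\delta$. Proposition 3.2 therefore gives $Q_\delta(t_1\pi)\preceq0$ for some $t_1\in(t_\delta,t_2)$. By Lemma 3.2, $Q_\delta(t_2\pi)\preceq0$. Letting $\delta\downarrow0$ gives $Q_0(t_2\pi)\preceq0$.

*Step 2: continuation.* Let $t^*\ge t_0$ be the supremum of those $t<1$ for which $Q_0\preceq0$ on the segment $\{s\pi:0<s\le t\}$. Suppose that $t^*<1$.

Then $Q_0(t^*\pi)\preceq0$ by continuity. The function $t\mapsto\theta_m(t\pi)$ is concave on $[0,t^*]$ and vanishes at $0$. Hence $p\cdot\nabla\theta_m\le\theta_m$ at $p=t^*\pi$. At this point, Proposition 3.1 and (6) give, for every $e$,
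$$u_e>v=B(\theta_m)-\frac{f(\theta_m)}{m}\,p\cdot\nabla\theta_m\ \ge\ B_{m-1,r}(\theta_m).\tag{11}$$
The strict inequalities (10), with $\delta=0$, thus hold at $t^*$ and in a neighborhood of it. Lemma 3.2 extends $Q_0\preceq0$ beyond $t^*$, a contradiction. ∎

**Corollary 4.1.** Consider a matroidal family of rank $r$, and let $m\ge r$.

(a) $P_m^{1/r}$ is concave on $\Delta$.

(b) $\theta_{m+1}\le\theta_m$ on $\Delta$.

(c) $\Gamma_r^{-1}\circ R$ and $R^{1/r}$ are concave on $\mathbb R^M_{\ge0}$. In particular, this holds with $r=N-1$ for the all-terminal reliability of every connected graph.

*Proof:* (a) It suffices to show that the increasing function $B^{1/r}$ is concave. This is clear for $r=1$. For $r\ge2$, it is equivalent to $\sigma B\le(n/r)f$, which is trivial where $\sigma\le0$. On the initial interval where $\sigma>0$, we have $-\sigma'\ge n/\theta^2\ge\sigma^2/n$. Hence
$$\Big(\frac f\sigma-\frac rnB\Big)'=f\Big(-\frac{\sigma'}{\sigma^2}-\frac1n\Big)\ge0,$$
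and the function being differentiated tends to $0$ at $0$.

(b) By Theorem 4.1, the last inequality in (11) holds throughout $\Delta^\circ$. Apply it with $m+1$ in place of $m$, and extend to $\Delta$ by continuity.

(c) The increasing functions $\mu\mapsto B_{m,r}(\mu/m)$ converge pointwise to the continuous, strictly increasing function $\Gamma_r$. By (1), the concave functions $m\theta_m(x/m)$ therefore converge to $\Gamma_r^{-1}(R(x))$. The claim for $R^{1/r}$ follows from (a) and (1). ∎

The next result shows that neither the transform nor the class of families can be improved.

**Theorem 4.2.**

(a) Fix $m\ge r\ge1$. Let $\Phi:[0,1)\to\mathbb R$ be continuous and increasing. Then $\Phi\circ P_m$ is concave on $\Delta^\circ$ for every matroidal family of rank $r$ if and only if $\Phi\circ B_{m,r}$ is concave on $[0,1)$. Thus every such inequality follows from Theorem 4.1.

(b) If a family is not matroidal, then $R$ is not quasi-concave, and $P_m$ is not quasi-concave on $\Delta$ for all sufficiently large $m$.

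*Proof:* (a) Sufficiency follows from $\Phi\circ P_m=(\Phi\circ B_{m,r})\circ\theta_m$. For necessity, take the family in which a set is connecting exactly when it has at least $r$ elements. Set $p_e=t/M$ for all $e$, with $0<t<1$. As $M\to\infty$, the probability of a repeated nonzero index tends to $0$, so $P_m\to B_{m,r}(t)$. Hence $\Phi\circ B_{m,r}$ is a limit of concave functions.

(b) The complements of the connecting sets form a nonempty collection $\mathcal I$ that is closed under taking subsets. By matroid duality, $\mathcal I$ is not the collection of independent sets of a matroid. The augmentation axiom needs to be checked only for pairs $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [20, Theorem 39.1]. So there are a set $T$ and distinct indices $a,b,c\notin T$ with
$$T\cup\{a\},\ T\cup\{b,c\}\in\mathcal I,\qquad T\cup\{a,b\},\ T\cup\{a,c\}\notin\mathcal I.$$
Let $C$ be the complement of $T\cup\{a,b,c\}$. Then $C\cup\{a\}$ and $C\cup\{b,c\}$ are connecting, while $C\cup\{b\}$ and $C\cup\{c\}$ are not.

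Set $x=0$ on $T$ and let $x\to\infty$ on $C$. Then $R$ converges to
$$1-e^{-x_a}\big[1-(1-e^{-x_b})(1-e^{-x_c})\big].$$
As $s\downarrow0$, this function equals $s^2(1+o(1))$ at both $(s^2,0,0)$ and $(0,s,s)$. At their midpoint it equals $\tfrac34s^2(1+o(1))$. Fix a small $s$. The strict violation of quasi-concavity persists for large finite values of $x$ on $C$. By (1), it persists for $P_m$ for all large $m$. ∎

We now turn to the design problem.

**Theorem 4.3.** Let the $G_e$ be the individual edges of a connected graph with $N\ge3$, and let $\varepsilon\in(0,1)$.

(a) Let $m\ge N-1$. Let $\mathcal P\subseteq\Delta$ be a polytope given by rational inequalities, together with a point $p^\circ\in\mathcal P$ whose $M$ coordinates are at least $\zeta>0$. There is a randomized algorithm that, with probability at least $3/4$, returns $\hat p\in\mathcal P$ such that
$$P_m(\hat p)\ge e^{-\varepsilon}\max_{\mathcal P}P_m\qquad\text{and}\qquad 1-P_m(\hat p)\le e^{\varepsilon}\min_{\mathcal P}(1-P_m).$$
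Its running time is polynomial in the input size, $m$, $1/\zeta$ and $1/\varepsilon$.

(b) The same guarantees hold for $R$ on a rational polytope $\mathcal X\subseteq\{x\ge0:\sum_ex_e\le s\}$ with a given point whose coordinates are at least $\zeta$. The running time is polynomial in the input size, $s$, $1/\zeta$ and $1/\varepsilon$.

*Proof:* (a) Put $r=N-1$ and $\Lambda=\log(u/(1-u))$. Both $\log u$ and $-\log(1-u)$ are increasing, 1-Lipschitz functions of $\Lambda$. It therefore suffices to maximize $\Lambda$ within additive error $\varepsilon$.

*Step 1: an optimality certificate.* If $r$ draws span, the first two are distinct edges, so $P_r\le1-1/M$. By Corollary 4.1(b),
$$\theta_m\le P_r^{1/r}\le1-\frac1{rM}.$$
Write $\Lambda=L(\theta_m)$, where $L=\log(B/(1-B))$. For $Z\sim\mathrm{Bin}(m,\theta)$ we have $\theta(1-\theta)f=\operatorname{Cov}(Z,\mathbf 1_{\{Z\ge r\}})$. Hence
$$\theta(1-\theta)L'(\theta)=E[Z\mid Z\ge r]-E[Z\mid Z<r]\in[1,m].$$
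Thus $1\le\theta L'(\theta)\le C:=mrM$ for $0<\theta\le1-1/(rM)$.

Let $u(p)>0$ and $q\in\Delta$, and put $\kappa=\max\{0,\nabla\Lambda(p)\cdot(q-p)\}$. Theorem 4.1 and the bound $\theta L'\ge1$ give
$$\theta_m(q)\le\theta_m(p)+\nabla\theta_m(p)\cdot(q-p)\le(1+\kappa)\theta_m(p).$$
The bound $\theta L'\le C$ then gives
$$\Lambda(q)-\Lambda(p)\le C\max\{0,\nabla\Lambda(p)\cdot(q-p)\}.\tag{12}$$

*Step 2: gradient estimates.* Put $\tau=\varepsilon/(8C)$ and $\mathcal P'=(1-\tau)\mathcal P+\tau p^\circ$. By concavity, passing to $\mathcal P'$ retains at least a fraction $1-\tau$ of the maximum of $\theta_m$. It therefore lowers the maximum of $\Lambda$ by at most $2C\tau=\varepsilon/4$.

On $\mathcal P'$, every $p_e$ is at least $\beta=\tau\zeta$. By (4),
$$\partial_e\Lambda=m\Big[\frac{u_e}{u}-\frac vu+\frac{1-v}{1-u}-\frac{1-u_e}{1-u}\Big].$$
All four ratios lie in $[0,1/\beta]$. Indeed, $v\le u_e$ and $u\ge p_eu_e$. Moreover, $1-u\ge\beta(1-v)$. To see this, note that a disconnected union stays disconnected if an earlier edge is repeated, or if it was empty and any one edge is added.

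Apply Lemma 3.3 to the graph and to its contractions, treating loops as idle slots. We can then estimate $\Lambda$ and $\nabla\Lambda$ on $\mathcal P'$ within any inverse-polynomial additive error. Choose gradient estimates $\hat g$ with Euclidean error at most $\varepsilon/(16C)$. Their norms are at most $U=3m\sqrt M/\beta$.

*Step 3: ascent.* Starting from $p^\circ$, take $T$ steps
$$p^{(j+1)}=\Pi_{\mathcal P'}\Big(p^{(j)}+\frac{\hat g_j}{U\sqrt T}\Big),$$
where $\Pi_{\mathcal P'}$ is Euclidean projection. Let $q$ maximize $\Lambda$ on $\mathcal P'$. Since $\mathcal P'$ has diameter at most $\sqrt2$, telescoping $\|p^{(j)}-q\|^2$ gives
$$\frac1T\sum_j\hat g_j\cdot(q-p^{(j)})\le\frac{2U}{\sqrt T}.$$
For $T\ge(16CU/\varepsilon)^2$, some iterate therefore satisfies $\nabla\Lambda(p^{(j)})\cdot(q-p^{(j)})\le\varepsilon/(4C)$. By (12), it is within $\varepsilon/4$ of the maximum on $\mathcal P'$.

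Estimate $\Lambda$ at each iterate within $\varepsilon/4$ and return the best one. The total loss is at most $\varepsilon/4+\varepsilon/4+\varepsilon/2=\varepsilon$. A union bound over the polynomially many estimates gives success probability $3/4$. Each projection is a convex quadratic program. Rounding its argument to a fine grid keeps bit lengths polynomial, and the rounding can be absorbed in the gradient error.

(b) We make (1) uniform in relative error. Let $m>s$, $x\in\mathcal X$ and $t=\sum_ex_e$. Consider a vector of edge counts with total $j$. The ratio of its probability under $m$ draws from $x/m$ to its probability under independent Poisson counts is
$$e^t(1-t/m)^{m-j}\prod_{i<j}(1-i/m).$$
This ratio lies between $1-(s^2+j^2)/m$ and $(1-s/m)^{-s-1}$.

Conditionally on the set of edges that occur, the Poisson total is stochastically at most $M+\mathrm{Poisson}(s)$. Choose $m$ to be a sufficiently large constant multiple of $(M+s)^2/\varepsilon$. Then the two probabilities of every edge set agree within a factor $e^{\varepsilon/3}$. Apply (a) to $\mathcal X/m$ with accuracy $\varepsilon/3$. ∎

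### A. Discussion of the results

*From determinants to cuts.* For single-link gossip, let $\mathcal T(p)$ be the weighted spanning-tree polynomial and $c(p)$ the minimum cut weight. Then
$$\big(r!\,\mathcal T(p)\big)^{1/r}=\theta_r(p)\ge\theta_{r+1}(p)\ge\cdots\longrightarrow c(p).$$
The limit follows by comparing
$$(1-c)^m\le1-P_m\le2^N(1-c)^m$$
with
$$(1-\theta)^m\le1-B_{m,r}(\theta)\le m^{r-1}(1-\theta)^{m-r+1}.$$
The two classical criteria are thus the ends of one decreasing sequence, and Theorem 4.1 says that every member of it is concave.

*The gain over log-concavity.* Consider any network of ten agents with independent links. Suppose that two allocations have $\Gamma_9^{-1}(R)=20$ and $60$, so that their failure probabilities are about $2\cdot10^{-3}$ and $4\cdot10^{-17}$. For the average of the two allocations, log-concavity guarantees a failure probability of about $10^{-3}$. Corollary 4.1(c) guarantees one below $10^{-9}$.

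*The shape of the design problem.* For a matroidal family and $m\ge r$, every local maximizer in (3) is global. If a group of index permutations preserves both $\mathcal P$ and the connecting sets, averaging produces an invariant maximizer. In particular, uniform gossip on an edge-transitive graph maximizes $P_m$ over $\Delta$ for all $m$ simultaneously. These qualitative facts need only Proposition 3.2. The certificate (12) uses Theorem 4.1.

**Example 4.1.** Take a triangle with one pendant edge, and let $\mathcal P=\Delta$. By monotonicity and symmetry, we may give probability $y$ to the pendant edge and $(1-y)/3$ to each other edge. Then
$$P_m=1-3\Big(\frac{1+2y}{3}\Big)^m+2y^m-(1-y)^m+3\Big(\frac{1-y}{3}\Big)^m.$$
For $m=3$ this is $2y(1-y)^2$, which is maximized at $y=1/3$. The minimum cut weight $\min\{y,2(1-y)/3\}$ is maximized at $y=2/5$. The best protocol therefore depends on the window length, and for each length it solves a concave maximization problem.

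## V. CONCLUSIONS

When idle slots are allowed, the connectivity criterion proposed in [1] is quasi-concave for all window lengths exactly when the family of topologies is matroidal. In that case, its inverse binomial transform is concave, and no stronger transform works for all families of the same rank. For gossip and for independent links, this yields approximation schemes for the continuous design problem that control both the success and the failure probability.

These results concern the bounds (2). They do not address the exact minimization of $\eta_m$, or designs with integrality constraints.
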